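# Short proofs of the saddle-point theorems for *L*- and *R*-estimators of location

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, minimax variance, least informative distribution, density-quantile function.

*AMS subject classifications:* Primary 62F35, secondary 62F12.

## ABSTRACT

Wiens (1990) asked when an *L*- or *R*-estimator that is efficient at a least informative distribution also has its largest asymptotic variance there. He gave a necessary condition for *L*-estimation and a sufficient condition for *R*-estimation. In Kolmogorov and Lévy neighbourhoods, he deduced that the property always fails for *L*-estimation. For *R*-estimation it holds, over the symmetric members with finite information, exactly when the least informative distribution is strongly unimodal.

We give short proofs of these theorems, under his regularity assumptions on the least informative distribution. The two general conditions take one integration by parts and two squares. The theorem on neighbourhoods follows from a pointwise inequality, without the structure theory used originally. In the converse part of the general theorem on *R*-estimation we assume, as the original proof does, that the derivative of the score is negative and bounded away from zero on an interval. An example shows that a strictly decreasing score is not enough.

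## 1. INTRODUCTION AND SUMMARY

A sample is drawn from $F(x-\theta)$, where $F$ is known only to lie in a convex class $\mathcal F$ of distribution functions. Write $S_F=\{x\mid 0<F(x)<1\}$. The Fisher information $I(F)$ is finite if and only if $F$ has an absolutely continuous density $f$ with $\int (f'/f)^2f\,dx<\infty$, and it then equals this integral (Huber 1981, Section 4.4).

We keep the standing assumptions of Wiens (1990). The information is minimized over $\mathcal F$ at a distribution $F_0$, symmetric about $0$, with $0<I_0=I(F_0)<\infty$. On $S_{F_0}$ the density $f_0$ is positive, and $\psi_0=-f_0'/f_0$ is locally absolutely continuous, with a piecewise continuous derivative. At a jump, $\psi_0'$ may take any value between its one-sided limits. *Strong unimodality* means that $\psi_0$ is nondecreasing.

On $(0,1)$ define
$$
q=f_0\circ F_0^{-1},\qquad J_0=\frac{\psi_0\circ F_0^{-1}}{I_0},\qquad m_0=\frac{\psi_0'\circ F_0^{-1}}{I_0},\qquad K_0=m_0q .
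$$
Here $q$ is the density-quantile function (Parzen 1979). It tends to zero at $0$ and $1$, and
$$
q'=-I_0J_0,\qquad m_0=J_0'q,\qquad K_0=J_0'q^2,\qquad \int_0^1J_0^2\,du=\frac1{I_0}. \tag{1.1}
$$

The *L*-estimator with weights $m_0$ has influence curve and asymptotic variance
$$
H_F(x)=\int_{S_F}\{F(y)-1[x\le y]\}\,m_0(F(y))\,dy,\qquad V_L(F)=\int H_F^2\,dF \tag{1.2}
$$
at a continuous $F$. The *R*-estimator with scores $J_0$ has asymptotic variance
$$
V_R(F)=\frac1{I_0D_R^2(F)},\qquad D_R(F)=\int_{S_F}J_0'(F(x))f^2(x)\,dx \tag{1.3}
$$
at a symmetric, absolutely continuous $F$. These are the classical efficient estimators at $F_0$, for which
$$
\int_0^1m_0\,du=D_R(F_0)=1,\qquad H_{F_0}=\psi_0/I_0,\qquad V_L(F_0)=V_R(F_0)=1/I_0 .
$$

Either estimator has the *saddle-point property* if its variance is at most $1/I_0$ throughout $\mathcal F$; it is then minimax. The property is governed by
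$$
\kappa(F)=\int_0^1K_0(u)\,dF^{-1}(u)=\int_{S_F}K_0(F(x))\,dx,
$$
which equals $1$ at $F_0$, and by the condition
$$
\kappa(F)\le1\qquad\text{for all }F\in\mathcal F\text{ with }I(F)<\infty. \tag{1.4}
$$
As in Wiens (1990), asymptotic normality with the variances above is a hypothesis, and the defining integrals are understood to exist. We allow $\kappa(F)$ to be infinite.

Jaeckel (1971) established the saddle-point property for both estimators under symmetric contamination of a strongly unimodal law. In Kolmogorov neighbourhoods of the normal, Sacks and Ylvisaker (1972) found that it can fail for *L*-estimation, and Collins (1983) proved it for *R*-estimation. Collins and Wiens (1989) treated Lévy neighbourhoods. Wiens (1990) unified this work in his Theorems 2.1–2.3 and their principal application, his Theorem 3.1. We prove these four theorems and keep their numbers.

In Section 2 we work on the scale of the observations and use only the derivative of the influence curve. The product rule then replaces the double Stieltjes integrals, the interchanges of integration and the integral equation of the original proof. For *R*-estimation, $(f-q)^2\ge0$ replaces Jensen's inequality for a ratio of density-quantile functions. Two ideas are retained from Wiens: expanding the squared distance between influence curves, and following a segment along which $D_R$ changes sign.

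The larger saving is in Section 3. The original proof of Theorem 3.1 imports from Wiens (1986) a description of $F_0$. This covers the intervals on which $F_0$ meets the boundary of the neighbourhood, the differential equation between them, and the exponential tails. We use none of it. A single variation shows that, for almost every $x$, the value $F_0(x)$ maximizes $K_0$ among the values in $(0,1)$ that the neighbourhood allows at $x$. The positive result for *R*-estimation and the negative result for *L*-estimation both follow at once.

One hypothesis needs correction. The converse part of Wiens's Theorem 2.2 is stated for $\psi_0$ strictly decreasing on an interval, but its proof uses $\sup\psi_0'<0$ there. We assume the latter, since Example 3.2 shows that the literal statement is false. Theorem 3.1 is unaffected.

## 2. MAIN RESULTS

In integrands over $S_F$, the functions $q,J_0,J_0',m_0,K_0$ are evaluated at $F(x)$.

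### 2.1. *L*-Estimation

**THEOREM 2.1.** (a) *If the L-estimator has the saddle-point property, then (1.4) holds.*

(b) *Let $F$ be strictly increasing on $S_F$, with $I(F)<\infty$ and $\kappa(F)=1$. Then either $V_L(F)>V_L(F_0)$, or for each interval $\Delta$ on which $\psi_0'$ is continuous and a.e. nonzero there is a constant $c$ with $F_0(x)=F(x+c)$ on $\Delta$.*

*Proof.* In both parts we may suppose that $I(F)$ and $V_L(F)$ are finite. Put $H=H_F$. Since $H'=m_0(F)$, the product rule and (1.1) give
$$
\frac d{dx}(Hq)=K_0-I_0HJ_0f .
$$
By the Cauchy–Schwarz inequality, $q^2(u)\le I_0\min(u,1-u)$. Hence $|Hq|$ cannot stay bounded away from zero near an end of $S_F$: otherwise $H^2f$ would dominate there a positive multiple of $f/F$ or $f/(1-F)$, which is not integrable. Integrating between points that approach the two ends with $Hq\to0$, we obtain
$$
\kappa(F)=I_0\int HJ_0\,dF. \tag{2.1}
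$$
Therefore
$$
0\le I_0\int(H-J_0)^2\,dF=I_0V_L(F)+1-2\kappa(F), \tag{2.2}
$$
which proves (a).

For (b), suppose that $V_L(F)\le1/I_0$. The map $\tau=F_0^{-1}\circ F$ is a homeomorphism of $S_F$ onto $S_{F_0}$, with continuous derivative $f/q(F)$. By (2.2) and continuity, $I_0H=\psi_0(\tau)$ on $S_F$. Differentiating in the interior of $\tau^{-1}(\Delta)$ gives $\psi_0'(\tau)=\psi_0'(\tau)\tau'$. Thus $\tau'=1$ on a dense subset of that interval, and hence throughout it. So $\tau(y)=y-c$ there. Q.E.D.

### 2.2. *R*-Estimation

For an interval $[a,b]\subset S_{F_0}$, put
$$
E=(a,b)\cup(-b,-a),\qquad \mathcal F_1=\{F\in\mathcal F\mid F=F_0\text{ off }E\}.
$$

**THEOREM 2.2.** *Let every member of $\mathcal F$ be symmetric, with finite information.*

(a) *If $\psi_0$ is nondecreasing and (1.4) holds, then the R-estimator has the saddle-point property.*

(b) *If $\sup_{(a,b)}\psi_0'<0$ and $\sup_{\mathcal F_1}\int_a^bf^2\,dx=\infty$, then $\sup_{\mathcal F_1}V_R(F)=\infty$.*

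*Proof.* In (a) we have $J_0'\ge0$, so that
$$
0\le J_0'\,(f-q)^2=J_0'f^2-2m_0f+K_0 .
$$
Integration gives $D_R(F)\ge2-\kappa(F)\ge1$.

In (b) there are constants $C$ and $c>0$ such that, for every $F\in\mathcal F_1$,
$$
D_R(F)=C+\int_EJ_0'f^2\,dx\le C-c\int_a^bf^2\,dx .
$$
Hence $D_R(F_*)<0$ for some $F_*\in\mathcal F_1$. The integral over $E$ equals $[J_0f]_{\partial E}-\int_EJ_0f'\,dx$, so it varies continuously along the segment from $F_0$ to $F_*$. Since $D_R(F_0)=1$, the functional $D_R$ takes arbitrarily small positive values on that segment. Q.E.D.

### 2.3. Comparison of the Two Estimators

The next result is essentially due to Scholz (1974). The argument is of the kind used by Gastwirth and Wolff (1968) for normal scores, and corresponds to Wiens's equation (2.8).

**THEOREM 2.3.** *If $\psi_0$ is nondecreasing, then $V_R(F)\le V_L(F)$ for every symmetric $F$ with finite information. In a class of such distributions, the saddle-point property for L-estimation therefore implies that for R-estimation.*

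*Proof.* Suppose that $V_L(F)<\infty$. Apply the Cauchy–Schwarz inequality to $1=\int J_0'qf\,dx$ and to (2.1). This gives $1\le\kappa(F)D_R(F)$ and $\kappa^2(F)\le I_0V_L(F)$. Hence $V_R(F)\le\kappa^2(F)/I_0\le V_L(F)$. Q.E.D.

**REMARK.** By (1.2), $H_F-H_{F_0}$ is bounded uniformly over $F\in\mathcal F_1$. Also $H_{F_0}$ is bounded on $E$, so $V_L$ is bounded on $\mathcal F_1$. In the setting of Theorem 2.2(b), $V_R$ is not. This recovers Wiens's answer to Scholz: monotonicity cannot be dropped from Theorem 2.3.

## 3. EXAMPLES

**EXAMPLE 3.1** (Kolmogorov and Lévy neighbourhoods). Let $G$ be a continuous symmetric distribution function, and let $\epsilon>0$ and $\delta\ge0$. Put
$$
A(x)=G(x-\delta)-\epsilon,\qquad B(x)=G(x+\delta)+\epsilon,\qquad \mathcal F=\{F\mid A\le F\le B\}.
$$
This is a Lévy neighbourhood, and a Kolmogorov neighbourhood if $\delta=0$. Let $\mathcal F_s$ be the convex subclass of symmetric members with finite information.

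**THEOREM 3.1.** *Let the least informative member $F_0$ of $\mathcal F$ satisfy the assumptions of Section 1. The saddle-point property fails for L-estimation, even over $\mathcal F_s$. It holds for R-estimation over $\mathcal F_s$ if $F_0$ is strongly unimodal, and otherwise $\sup_{\mathcal F_s}V_R(F)=\infty$.*

Wiens assumes in addition that $G$ is strictly increasing, with finite information and a twice continuously differentiable score. These conditions are not needed here.

Put $K_0(0)=K_0(1)=0$, and give $\psi_0'$ the smaller of its one-sided limits at each jump. This changes neither $V_R$ nor the values of $V_L$ used below. Call $x$ *regular* if it is neither a jump of $\psi_0'$ nor an end of $S_{F_0}$. Only countably many points are not regular.

**LEMMA 3.1.** *If $x$ is regular, $0<v<1$ and $A(x)\le v\le B(x)$, then*
$$
K_0(v)\le K_0(F_0(x)). \tag{3.1}
$$

*Proof.* Put $u=F_0(x)$. By symmetry it suffices to treat $v<u$. Let $k\ge0$ be a smooth function on $(0,1)$ that vanishes off $(v,u)$, with $k'$ compactly supported in $(v,u)$. If $u=1$, then $k$ may be a positive constant near $1$.

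For small $t>0$ define $F_t$ by $F_t^{-1}=F_0^{-1}+tk$. This quantile function has derivative $1/q_t$, where
$$
q_t=\frac q{1+tk'q}>0 .
$$
Moreover $F_t^{-1}\le x$ on $(0,u)$; when $u=1$, this is because $x$ lies strictly beyond the right end of $S_{F_0}$. We have $F_t\le F_0\le B$. Wherever $F_t(y)\ne F_0(y)$, we have $y<x$ and $F_t(y)\ge v\ge A(x)\ge A(y)$. Thus $F_t\in\mathcal F$.

Since $f_t=q_t(F_t)$, we have $I(F_t)=\int_0^1(q_t')^2$. The integrand varies with $t$ only on a compact subset of $(0,1)$, and we may differentiate under the integral sign. Minimality of $I(F_0)$ and (1.1) give
$$
0\le\frac d{dt}I(F_t)\Big|_{t=0}=-2\int_0^1q'\,(k'q^2)'=2\int_0^1q''q^2k'=-2I_0\int_0^1K_0k' .
$$
Take $k'$ to be a bump of unit mass just to the right of $v$, minus, if $u<1$, a bump of unit mass just to the left of $u$. As the bumps concentrate, we obtain $K_0(v)\le K_0(v+)\le K_0(u)$. Q.E.D.

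*Proof of Theorem 3.1.* If $F_0$ is strongly unimodal, then $K_0\ge0$, so (3.1) holds also for $v=0,1$. Put $v=F(x)$ and integrate over $x$. This gives $\kappa(F)\le\kappa(F_0)=1$, and Theorem 2.2(a) applies to $\mathcal F_s$.

The two negative statements use the same construction. Since $A<B$, every open interval in $S_{F_0}$ contains an interval $[a,b]$, not containing $0$, on which one of $F_0-A$ and $B-F_0$ stays positive. In the first case, subtract from $f_0$ a small smooth bump in the left half of $(a,b)$. Restore its mass as a smooth bump, as narrow as we please, in the right half. In the second case interchange the halves. Make the mirror-image change on $(-b,-a)$.

Call the result a *spike* on $[a,b]$. It belongs to $\mathcal F_s$, is strictly increasing on $S_{F_0}$, and agrees with $F_0$ off $E$. Narrowing the second bump makes $\int_a^bf^2\,dx$ arbitrarily large.

If $F_0$ is not strongly unimodal, then $\psi_0'$ is negative at some continuity point, and so has negative supremum on an interval. Spikes in that interval give $\sup_{\mathcal F_s}V_R(F)=\infty$, by Theorem 2.2(b).

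For *L*-estimation, let $M=\sup K_0$, which is positive because $\kappa(F_0)=1$. Choose $v_n\in(0,1)$ with $K_0(v_n)\to M$ and $v_n\to v_*\in[0,1]$. The open set
$$
U=\{x\mid A(x)<v_*<B(x)\}
$$
is nonempty, since it contains every $x$ with $|G(x)-v_*|<\epsilon$. Applying (3.1) to $v_n$ shows that $K_0(F_0(x))=M$ at every regular $x\in U$. Such points lie in $S_{F_0}$, where the jumps of $\psi_0'$ are isolated. Hence $K_0\circ F_0$ equals the positive constant $M$ on an open interval.

Let $F$ be a spike on some $[a,b]$ in that interval. Then $K_0\circ F=K_0\circ F_0$ everywhere, so $\kappa(F)=1$. On $[a,b]$ the function $\psi_0'=I_0M/f_0$ is continuous and positive. An identity $F_0(x)=F(x+c)$ on $[a,b]$ is impossible, since $F(a)=F_0(a)$ would force $c=0$. By Theorem 2.1(b), $V_L(F)>V_L(F_0)$. Q.E.D.

**REMARKS.** (1) The theorem holds also for $\epsilon=0<\delta$, provided that $G$ is strictly increasing on the line. We still have $A<B$, so only $U\ne\emptyset$ needs proof, and $0<v_*<1$ suffices for this. By (3.1), $K_0(F_0(x))\ge K_0(v_n)$ a.e. on $|x-G^{-1}(v_n)|\le\delta$. These intervals cannot escape to infinity, because $\int K_0(F_0(x))\,dx$ converges.

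(2) At the start of his Section 3, Wiens (1990) suggests obtaining (1.4) by differentiating the information as a functional of $F^{-1}$, but does not carry this out. The monotonicity behind Lemma 3.1 corresponds to his property (3.2), which he takes from Wiens (1986). Refuting the *L*-saddle point on a subclass where $F_0$ minimizes $V_L$ is an idea of Collins and Wiens (1989). Our choice of $k'$ imitates the needle variations of optimal control. We have not seen elsewhere the pointwise form (3.1), or its use to find an interval on which $K_0$ is a positive constant.

**EXAMPLE 3.2.** This example shows that strict decrease of $\psi_0$ on $[a,b]$ does not suffice in Theorem 2.2(b).

Let $F_0$ be the Cauchy distribution. Then $\psi_0(x)=2x/(1+x^2)$ is strictly decreasing on $[a,b]=[1,2]$, and $\psi_0'(1)=0$. Choose disjoint compact intervals $\Delta_n\subset(1,\sqrt2)$, $n\ge1$, so close to $1$ that
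$$
|J_0'|\le \frac1{n\,2^{n+2}}\qquad\text{on }F_0(\Delta_n).
$$
Form $F_n$ from $F_0$ by moving a small smooth bump of mass leftwards within $\Delta_n$, and making the mirror-image change on $-\Delta_n$. Narrow the bump until $\int_{\Delta_n}f_n^2\,dx=n$. Let $\mathcal F$ be the convex hull of $F_0,F_1,F_2,\dots$. Then $\mathcal F_1=\mathcal F$ and $\sup_{\mathcal F}\int_1^2f^2\,dx=\infty$.

As in Huber (1964), the derivative of $I$ at $F_0$ in the direction of $F\in\mathcal F$ is $\int(2\psi_0'-\psi_0^2)\,d(F-F_0)$. It is nonnegative, because
$$
2\psi_0'-\psi_0^2=\frac{4-8x^2}{(1+x^2)^2}
$$
is even and decreases on $(1,\sqrt2)$. Since $I$ is convex, $F_0$ is least informative in $\mathcal F$.

Every $F\in\mathcal F$ satisfies $F(\Delta_n)=F_0(\Delta_n)$ and $\int_{\Delta_n}f^2\,dx\le n$. As $J_0'<0$ on $F_0(\Delta_n)$,
$$
D_R(F)=1+2\sum_{n\ge1}\int_{\Delta_n}\{J_0'(F)f^2-J_0'(F_0)f_0^2\}\,dx\ \ge\ 1-2\sum_{n\ge1}2^{-n-2}=\frac12 .
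$$
Thus the variance (1.3) is at most $4/I_0$ throughout $\mathcal F_1$.
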